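# A ceiling on the power of convergence diagnostics for categorical draws from reversible Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence diagnostics for Markov chain Monte Carlo (MCMC) are often presented as tests of the hypothesis that the sampler has reached its target distribution. Deonovic and Smith proposed such tests for a categorical variable and suggested that reversibility is the only assumption required. This paper determines how much power is compatible with that assumption. Suppose that a reversible chain on $r$ categories is run, $m$ draws are discarded, and $n$ draws are retained. Any test of the retained draws that has level $\alpha$ for all stationary reversible chains has power at most $3e\,2^r\alpha\,(m+n/2)/(m+1)$, whatever the transition matrix and starting value. An example shows that the order is optimal when $m\le n$ and $n\ge10r$. Thus, if $r$ and a positive discarded fraction are fixed, valid $p$-values cannot tend to zero as the run grows. For the DAR(1) model the bound improves to $(2+n/m)\alpha$ for every $r$, so a 5% test of the second half of a run has power at most 15%. Bounds are also given for parallel chains, and for functions of general reversible samplers with a square-integrable initial density. Finally, the best expected log-evidence against a given Markov chain is determined up to an additive logarithmic term.

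*Keywords:* Burn-in, reversibility, stationarity, e-value

## 1 Introduction

Categorical parameters, such as inclusion indicators and numbers of mixture components, are common in Bayesian models fitted by MCMC. Deonovic and Smith (2017) studied six procedures for assessing their convergence. Four compare category frequencies between segments of output, and two compare transition matrices. Each is offered as a test of level $\alpha$, and a rejection is read as evidence that the sampler has not converged. The supporting theory is asymptotic and concerns a fixed model, but their discussion names reversibility as the only assumption needed.

It is natural to ask whether a better statistic, or a better bootstrap, could be valid under reversibility alone and still be powerful. This paper answers that question when the categorical draws form a Markov chain. Suppose that $s$ chains on $r$ categories are run, and that in each chain $m$ draws are discarded and $n$ are retained. For $m\le n$ and $n\ge10r$, the largest power of any valid diagnostic against any reversible chain is

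$$
\min\left\{1,\ \alpha\left(\frac{2^r\,n}{m+1}\right)^{s}\right\},\tag{1}
$$

up to an absolute constant factor per chain. The run length enters only through the ratio $n/(m+1)$. If half of each run is discarded, the ceiling is of the same order for a million iterations as for a thousand.

### 1.1 Other results

Several limitations of convergence assessment are known. Asmussen et al. (1992) show that stationarity cannot be detected from simulation output over the class of all countable-state chains. Ryabko (2019, §5.3.2) shows that homogeneity of Markov chains has no consistent test that keeps its level at every sample size. Brown (2026) constructs independence samplers whose inaccurate output passes diagnostics. Matsui Smola (2026) shows that every finite list of monitored expectations misses some unconverged chain.

Those results say that some failure escapes detection. The bounds here hold for every reversible alternative, including the most conspicuous one, and even for a diagnostic designed against that alternative. No bound of this kind appears to have been given before.

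The closest positive result is that of Chikina et al. (2017). They prove that the first state of a stationary reversible trajectory is an $\varepsilon$-outlier within it with probability at most $\sqrt{2\varepsilon}$, and they note that this can demonstrate a failure to mix. Applied to categorical draws, their test belongs to the class considered here. The present results describe the limits of the whole class.

Three ideas in the proofs are borrowed. Symmetrizing the flow of a stationary chain is the additive reversibilization of Fill (1991); see also Wolfer and Watanabe (2021). Here it is applied to a nonstationary flow, and the loss is bounded along every path. The treatment of burn-in adapts the time-splitting argument of Norris et al. (2017, Lemma 2.1). The level of the procedures in Section 3 follows from the power inequality for the numerical radius, whose use for Markov chains is discussed by Fan et al. (2021) and Huang and Li (2024).

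Section 2 defines validity and states the upper bounds. Section 3 gives procedures that attain them in order, and Section 4 discusses the consequences. All proofs are in the supplementary material.

## 2 Methods

Let $\mathcal V=\{1,\dots,r\}$ with $r\ge2$. A sampler is run $s$ times, independently given the starting values, and each run produces categorical draws $X_0,X_1,\dots$. The first $m\ge0$ draws are discarded. The next $n\ge2$ draws, $Y_t=X_{m+t}$ for $t=0,\dots,n-1$, are retained.

A *diagnostic* is a function $\psi:\mathcal V^{ns}\to[0,1]$ giving the probability of rejection. It sees only the retained draws. This definition covers the within-chain and between-chain versions of all six procedures of Deonovic and Smith. The *power* against a given sampler and starting rule is $\mathrm E\psi$.

Two notions of validity are used.

- A diagnostic has *level* $\alpha$ if $\mathrm E\psi\le\alpha$ whenever the runs are independent stationary copies of an irreducible reversible chain on $\mathcal V$.
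- It has *strong level* $\alpha$ if the same holds whenever $X_t=\xi(Z_t)$, where $Z_t$ is a stationary reversible chain on any measurable space and $\xi$ is a measurable map into $\mathcal V$.

The second requirement implies the first. It is the relevant one for reversible jump MCMC, where the model index need not itself be a Markov chain.

### 2.1 Case 1: Markov Draws

#### 2.1.1 Reversible Chains

The main result says that the output of any reversible chain can be imitated, up to a bounded factor, by a chain that has converged.

**Proposition 2.1 (Power Ceiling).** *Let $P$ be an irreducible reversible transition matrix on $\mathcal V$, and fix any $s$ starting values. Put*

$$
K=3e\,2^r\,\frac{m+n/2}{m+1}.
$$

*There is an irreducible reversible matrix $Q$ on $\mathcal V$ such that the probability of every retained output is at most $K^s$ times its probability under $s$ independent stationary $Q$-chains. Consequently, every diagnostic of level $\alpha$ has power at most $K^s\alpha$, for fixed or random starting values.*

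If $r$, $s$ and a positive discarded fraction are fixed, then $K$ is bounded. A valid $p$-value satisfies $\Pr(p\le\alpha)\le K^s\alpha$ for all $\alpha$, so it cannot tend to zero in probability. This remains true if $P$ is chosen afresh for each $n$ to make the lack of convergence as visible as possible.

#### 2.1.2 DAR(1) Chains

The Weiß and DARBOOT procedures of Deonovic and Smith are based on the DAR(1) model. Its transition matrix is

$$
P_{jk}=\phi\,\mathbb 1\{j=k\}+(1-\phi)p_k,
$$

where $0\le\phi<1$ and $p_1,\dots,p_r$ are positive probabilities. For this model the number of categories drops out of the bound.

**Proposition 2.2 (DAR(1) Ceiling).** *Let $m\ge1$. Against $s$ runs of a DAR(1) chain with a common starting value, fixed or random, every diagnostic of level $\alpha$ has power at most*

$$
(2+n/m)^s\,\alpha .
$$

*For $n\ge4$, the factor $2+n/m$ cannot be replaced by a number smaller than $(n-3)/(m+1)$, even for diagnostics of strong level $\alpha$.*

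For one chain and $\alpha=0.05$, discarding one half, one quarter or one tenth of the run limits the power to 0.15, 0.25 or 0.55, respectively. Equivalently, suppose that a within-chain procedure has power 0.6 against some DAR(1) chain after half of the run is discarded. Then its type I error is at least 0.2 for some stationary reversible chain.

### 2.2 Case 2: Functions of a Larger Sampler

When the categorical variable is one coordinate of a larger sampler, a similar bound holds in terms of the initial distribution.

**Proposition 2.3 (General Samplers).** *Let $X_t=\xi(Z_t)$, where the kernel of $Z_t$ is reversible with respect to a probability measure $\pi$. Let the $s$ starting values be independent with density $g_0$ relative to $\pi$, and suppose that $D=\int g_0^2\,d\pi<\infty$. Every diagnostic of strong level $\alpha$ has power at most*

$$
\left\{8\sqrt{D\left(1+\frac{n}{m+2}\right)}\right\}^{s}\alpha .
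$$

Comparing the sampler with its own stationary version gives $\sqrt{D^s\alpha}$, by the Cauchy–Schwarz inequality. Proposition 2.3 has the same dependence on $D$ but is linear in $\alpha$.

## 3 Attainment

### 3.1 Staircase Procedure

Assume that $n\ge10r$ and $m\le n$. Put $h=\lfloor(n-1)/4\rfloor$ and $\ell=\min(m+1,h)$. For $\tau\ge1$, let $A_\tau$ be the event that

- $Y_{\tau-1}=1$ and $Y_t=2$ for $\tau\le t\le\tau+h$;
- $Y_{t+1}-Y_t\in\{0,1\}$ for $\tau+h\le t<\tau+2h$;
- $Y_t=r$ for $\tau+2h\le t\le\tau+3h$.

Let $\alpha_0=\{16\ell/(2^rn)\}^s$. The staircase procedure rejects with probability $\min(1,\alpha/\alpha_0)$ if $A_1\cup\dots\cup A_\ell$ occurs in every chain. Otherwise it does not reject.

The matching alternative is a birth and death chain $P^{(\theta)}$, with $\theta\ge1$, started in category 1. Its nonzero off-diagonal entries are

$$
P_{12}=\frac1{m+1},\qquad P_{21}=P_{23}=P_{r,r-1}=\frac1n,\qquad
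P_{j,j+1}=1-P_{j,j-1}=\frac{\theta}{1+\theta}\quad(3\le j<r),
$$

where $P_{23}$ is omitted if $r=2$. This chain is irreducible, aperiodic and reversible.

**Proposition 3.1 (Sharpness).** *Let $n\ge10r$, $m\le n$ and $c=1/6400$. The staircase procedure has strong level $\alpha$.*

*(i) For sufficiently large $\theta$, its power against $P^{(\theta)}$ is at least $c^s$ times the quantity in (1).*

*(ii) Let $r\ge3$ and $1\le\theta\le e^{1/\sqrt r}$. Then $\theta^{r-3}\le D(m+1)/n\le4\theta^{r-3}$, with $D$ as in Proposition 2.3. For $\alpha\le\alpha_0$, the power against $P^{(\theta)}$ is at least $\{c\sqrt{Dn/(m+1)}\}^s\alpha$.*

For $m\le n$ one has $K\le13\cdot2^rn/(m+1)$. The largest power therefore lies between $c^s$ and $13^s$ times (1). Part (ii) shows that Proposition 2.3 is also attained up to an absolute constant per chain, in examples where $D(m+1)/n$ is arbitrarily large.

### 3.2 Transition Table Procedure

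The staircase procedure is designed for one extreme alternative. To describe the evidence available against any given chain, it is convenient to use e-values (Ramdas and Wang, 2024). Here an *e-value* is a nonnegative function $W$ of the retained draws with $\mathrm EW\le1$ for independent stationary copies of every irreducible reversible chain on $\mathcal V$. Then $\min(1,1/W)$ is a valid $p$-value, and $\mathrm E\log W$ measures its strength under an alternative.

Let $F_{jk}$ be the expected number of transitions from $j$ to $k$ in one retained run, and put

$$
J=\sum_{j,k}F_{jk}\log\frac{2F_{jk}}{F_{jk}+F_{kj}},
$$

where terms with $F_{jk}=0$ are omitted. This quantity measures the asymmetry of the expected transition table. The following procedure detects such asymmetry.

1. Count the transitions $f_{jk}$ from $j$ to $k$, pooled over the $s$ chains.
2. Compute
$$
\overline W=\prod_{j<k}\frac{2^{f_{jk}+f_{kj}}\,f_{jk}!\,f_{kj}!}{(f_{jk}+f_{kj}+1)!}.
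$$
3. Reject if $\overline W\ge1/\alpha$.

**Proposition 3.2 (Evidence Against a Given Chain).** *Let the runs be independent copies of a Markov chain on $\mathcal V$, with any transition matrix $P$ and any initial distribution.*

*(i) With the supremum taken over all e-values,*

$$
J\ \le\ \frac1s\sup_W\mathrm E\log W\ \le\ J+\log\left(2er\max\left\{1,\frac{n-1}{m+1}\right\}\right).
$$

*(ii) If $P$ is irreducible and reversible, then $J\le(r-1)\log2$. If it is also aperiodic, then $J>0$ unless $Y_0$ has the stationary distribution.*

*(iii) The transition table procedure has strong level $\alpha$. If $J>0$, its power tends to one as $s\to\infty$ with $m$ and $n$ fixed.*

## 4 Discussion

For a reversible chain on a fixed set of categories, the ceiling can be raised without limit by running more chains or by discarding a smaller fraction of each run. It cannot be raised without limit by lengthening the runs while discarding the same positive fraction. This is a reason to apply a diagnostic before burn-in is removed. Proposition 3.2 also identifies where the evidence lies: apart from a logarithmic term, it is the imbalance between transitions from $j$ to $k$ and transitions from $k$ to $j$.

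The results do not conflict with the limit theorem of Deonovic and Smith, which holds the model fixed as $n$ grows. Nor do they conflict with the high power in their simulations, where the two segments are generated by different transition matrices. Segments from one sampler share a kernel and can differ only in the distribution from which they start.

The stationary chains that imitate unconverged output may mix slowly, and a user may be content to reject them too. In that case a rejection is a warning about mixing, and it does not establish nonstationarity. A weak mixing assumption does not remove the ceiling. If $Q$ has stationary distribution $\nu$, the kernel $(1-\gamma)Q+\gamma\nu$ is reversible with spectral gap at least $\gamma$. It gives each stationary path at least $(1-\gamma)^{n-1}$ times its former probability. Requiring validity only for gaps of at least $1/n$ therefore raises the bounds of Section 2 by at most a factor $e$ per chain.

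Some limitations remain. The constants in Propositions 2.1 and 3.1 are far apart, and those results determine only the order of the ceiling. Proposition 2.2 is the bound that is informative at conventional levels. The upper bounds also hold for $m>n$, but the sharp order for general reversible chains when $m$ is much larger than $n$ is not determined here. Finally, diagnostics that evaluate the target density or use the known kernel lie outside this framework.

## 5 SUPPLEMENTARY MATERIAL

### 5.1 Preliminary results

Norms and inner products are taken with respect to the stationary distribution $\pi$. The following elementary bounds are used for real $k\ge0$, with $0^0=1$ and $1/0=\infty$:

$$
\frac1{e(k+1)}\le\max_{0\le y\le1}y^k(1-y)=\frac{k^k}{(k+1)^{k+1}}\le\min\left\{\frac1{ek},\frac1{k+1}\right\}.\tag{2}
$$

For a positive function $u$ and a path $y=(y_0,\dots,y_{n-1})$, define

$$
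R_u(y)=\prod_{t=0}^{n-2}\frac{2u(y_t)}{u(y_t)+u(y_{t+1})}.
$$

By the inequality of arithmetic and geometric means, each factor is at most $\sqrt{u(y_t)/u(y_{t+1})}$. Hence

$$
R_u(y)\le\sqrt{u(y_0)/u(y_{n-1})}.\tag{3}
$$

**Lemma 5.1.** *Let $P$ be reversible with respect to $\pi$ on any measurable space. Let $u>0$ be integrable, with $Pu\le(1+\delta)u$ almost everywhere for some $\delta>0$. There is a stationary reversible chain, depending only on $P$ and $u$, with the following property. The law of $n$ draws of a $P$-chain with initial density $g$ has likelihood ratio, relative to $n$ draws of that stationary chain, at most*

$$
(1+\delta/2)^{n-2}\,\|u\|_1\,\frac{g(y_0)}{u(y_0)}\,R_u(y).\tag{4}
$$

*On a finite space its transition matrix has the same positive entries as $P$.*

*Proof.* Ignoring null sets, define

$$
Q(x,dx')=\frac{u(x)+u(x')}{u(x)+Pu(x)}P(x,dx'),\qquad
\nu(dx)=\frac{u(x)+Pu(x)}{2\|u\|_1}\pi(dx).
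$$

Then $Q$ is a Markov kernel, $\nu$ is a probability measure, and $\nu(dx)Q(x,dx')$ is symmetric. Relative to the stationary $P$-chain, the stationary $Q$-chain has path density

$$
\frac{u(y_0)+u(y_1)}{2\|u\|_1}\prod_{t=1}^{n-2}\frac{u(y_t)+u(y_{t+1})}{u(y_t)+Pu(y_t)}
\ \ge\ \frac{u(y_0)}{\|u\|_1(1+\delta/2)^{n-2}R_u(y)}.
$$

The $P$-chain with initial density $g$ has path density $g(y_0)$. Division gives (4). ∎

On a finite space, $R_u$ is bounded regardless of the length of the path and the range of $u$.

**Lemma 5.2.** *Let $u_1\ge\dots\ge u_r>0$, and put $L_j=\prod_{i=j}^{r-1}2u_i/(u_i+u_{i+1})$. Every path in $\mathcal V$ satisfies $R_u(y)\le L_{y_0}\le2^{r-1}$. Moreover,*

$$
L_j\,u_k/u_j\le2^{r-k}\qquad\text{for }j\le k.\tag{5}
$$

*Proof.* Write $b_{jk}=2u_j/(u_j+u_k)$. For $j\le i\le k$, the inequality $b_{jk}\le b_{ji}b_{ik}$ is equivalent to $(u_j-u_i)(u_i-u_k)\ge0$, which holds. Iteration gives $b_{jk}\le L_j/L_k$ for $j\le k$.

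For $j>k$, applying (3) to the path $k,k+1,\dots,j$ gives $L_k/L_j\le\sqrt{u_k/u_j}$. Thus $b_{jk}\le\sqrt{u_j/u_k}\le L_j/L_k$ in this case too. These bounds telescope along any path. Since $1\le L_k\le2^{r-k}$, the first claim follows. Finally,

$$
L_j\frac{u_k}{u_j}=L_k\prod_{i=j}^{k-1}\frac{2u_{i+1}}{u_i+u_{i+1}}\le L_k\le2^{r-k}.\qquad∎
$$

The last lemma is a direct consequence of Berger's power inequality (Pearcy, 1966). That inequality states that if a bounded operator $H$ on a complex Hilbert space satisfies $|\langle Hg,g\rangle|\le\|g\|^2$ for all $g$, then so does $H^k$ for every $k\ge1$.

**Lemma 5.3.** *Let $b_{jk}\ge0$ and $b_{jk}+b_{kj}=2$ for all $j,k\in\mathcal V$. If $Y_t=\xi(Z_t)$ for a stationary reversible chain $Z_t$, then $\mathrm E\prod_{t=0}^{N-1}b_{Y_tY_{t+1}}\le1$ for every $N\ge1$.*

*Proof.* On complex $L^2(\pi)$, put $Hg(z)=\int b_{\xi(z)\xi(z')}\,g(z')P(z,dz')$. This operator is bounded because $|Hg|\le2P|g|$. The pair $(Z_0,Z_1)$ is exchangeable, so

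$$
|\langle Hg,g\rangle|\le\mathrm E\big[b_{Y_0Y_1}|g(Z_0)g(Z_1)|\big]=\mathrm E|g(Z_0)g(Z_1)|\le\|g\|_2^2 .
$$

The required expectation equals $\langle H^N1,1\rangle$, which is at most one. ∎

### 5.2 Proof of Proposition 2.1

Let $z_1,\dots,z_s$ be the starting values, and let $\omega_z$ be the fraction of them equal to $z$. Put $\delta=1/(m+n/2)$ and $\rho=1/(1+\delta)$. This choice gives

$$
(1+\delta/2)^{n-2}(1+\delta)^{m+1}\le e^{\delta(m+n/2)}=e.\tag{6}
$$

By reversibility, the chain started at $z$ has density $g^z_t(x)=P^t(x,z)/\pi_z$ at time $t$. Define

$$
u^z=\omega_z\sum_{t\ge0}\rho^tg_t^z,\qquad u=\sum_zu^z .
$$

Then $\rho Pu^z\le u^z$, so $Pu\le(1+\delta)u$. Also $\|u\|_1=(1+\delta)/\delta$, and $u>0$ by irreducibility. The strong Markov property at the first visit to $z$ gives $u^z(x)\le u^z(z)$ for all $x$. Relabel the categories so that $u_1\ge\dots\ge u_r$, and let $Q$ be the matrix of Lemma 5.1. It is irreducible.

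Next, $g_m^z$ is compared with $u$. Summing the identities $g_m^z=P^tg_{m-t}^z$ over $t=0,\dots,m$ gives

$$
\begin{aligned}
(m+1)\rho^m\omega_zg_m^z(x)
&=\sum_{j=1}^r\sum_{t=0}^m\rho^tP^t(x,j)\,\omega_z\rho^{m-t}g^z_{m-t}(j)\\
&\le\sum_{j=1}^r\ \max_{0\le t\le m}\rho^tP^t(x,j)\,u^z(j).
\end{aligned}
$$

The $j$th term is at most $u^z(j)$, and hence at most $u^z(z)$. It is also at most $u^z(x)$, because $\rho^tP^tu^z\le u^z$. It is therefore at most $\min(u_x,u_j,u_z)=u_{\max(x,j,z)}$. Multiplying by $L_x/u_x$ and using (5) gives

$$
\frac{g^z_m(x)}{u_x}L_x\le\frac{(1+\delta)^m}{m+1}\,\frac{a_z}{\omega_z},
\qquad a_z=\sum_{j=1}^r2^{r-\max(j,z)},
$$

whenever $\omega_z>0$. By Lemmas 5.1 and 5.2 and inequality (6), the retained draws of a chain started at $z$ have likelihood ratio at most

$$
e\,\frac{m+n/2}{m+1}\,\frac{a_z}{\omega_z}
$$

relative to the stationary $Q$-chain.

The same $Q$ serves for all $s$ chains. By the inequality of arithmetic and geometric means,

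$$
\left(\prod_{i=1}^s\frac{a_{z_i}}{\omega_{z_i}}\right)^{1/s}
\le\frac1s\sum_{i=1}^s\frac{a_{z_i}}{\omega_{z_i}}
\le\sum_{z=1}^ra_z=\sum_{k=1}^r(2k-1)2^{r-k}\le3\cdot2^r .
$$

The joint likelihood ratio is thus at most $K^s$. A diagnostic of level $\alpha$ has mean at most $\alpha$ under the stationary $Q$-chains, so its power is at most $K^s\alpha$. Random starting values are handled by conditioning on them. ∎

### 5.3 Proof of Proposition 2.2

Condition on the starting value $z$. Here $\pi=p$, $g_0=\mathbb 1_{\{z\}}/p_z$ and $g_m=\phi^mg_0+1-\phi^m$. With $\delta$ as in Section 5.2, put

$$
u=\phi^mg_0+a,\qquad a=\max\{1-\phi^m,\ \phi^m(1-\phi)/\delta\}>0.
$$

Then $g_m\le u$, and

$$
Pu=\phi^{m+1}g_0+\phi^m(1-\phi)+a\le(1+\delta)u .
$$

The function $u$ takes at most two values. At most one factor of $L_j$ in Lemma 5.2 then differs from one, so $R_u\le2$. By (2),

$$
\|u\|_1=\max\left\{1,\frac{\phi^m(1+\delta-\phi)}{\delta}\right\}
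\le\max_{0\le y\le1+\delta}\frac{y^m(1+\delta-y)}{\delta}
\le\frac{(1+\delta)^{m+1}}{em\delta}.
$$

Lemma 5.1 and (6) bound the likelihood ratio of each chain by $2/(m\delta)=2+n/m$. This proves the upper bound.

For the converse, reject when every chain has $Y_0=1$ and $Y_t\ne1$ for $1\le t\le n-1$. Suppose first that $Y_t=\xi(Z_t)$ for a stationary reversible chain. Let $v=\mathbb 1\{\xi\ne1\}$ and $Sg=vP(vg)$, so that $S$ is a self-adjoint contraction. Any $t$ consecutive draws avoid category 1 with probability $\langle v,S^{t-1}v\rangle$. Hence

$$
\Pr(Y_0=1,\ Y_1\ne1,\dots,Y_{k+1}\ne1)=\langle v,S^k(I-S)v\rangle .
$$

Take $k$ to be the odd member of $\{n-3,n-2\}$. Then $x^k(1-x)\le1/(ek)$ on $[-1,1]$. By the spectral theorem, the test has strong level $\alpha=\{e(n-3)\}^{-s}$.

Now start the DAR(1) chain at 1, take $\phi=m/(m+1)$, and let $p_1\to0$. The power tends to $\{\phi^m(1-\phi)\}^s$. By (2), this is at least $\{e(m+1)\}^{-s}=\{(n-3)/(m+1)\}^s\alpha$. ∎

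### 5.4 Proof of Proposition 2.3

Let $P$ be the kernel of $Z_t$, so that $Z_t$ has density $g_t=P^tg_0$. Put $v=g_m^2+g_{m+1}^2$ and $\sigma=(Pv-v)_+$. Then $\|v\|_1\le2D$.

Jensen's inequality gives $Pv\ge g_{m+1}^2+g_{m+2}^2$, so $v-Pv\le g_m^2-g_{m+2}^2$. Since $Pv-v$ has integral zero,

$$
\|\sigma\|_1=\|(v-Pv)_+\|_1\le\|g_m+g_{m+2}\|_2\,\|g_m-g_{m+2}\|_2\le\frac{4D}{m+2}.
$$

The last step uses the spectral theorem and the bound $|x|^m(1-x^2)\le2/(m+2)$ on $[-1,1]$, which is (2) with $k=m/2$.

Now take $\delta=2/n$, $\rho=1/(1+\delta)$ and $V=2D\{1+n/(m+2)\}$, and define

$$
u=V+v+\sum_{t\ge0}\rho^{t+1}P^t\sigma .
$$

The inequality $Pv\le v+\sigma$ gives $\rho Pu\le u$. Furthermore $u\ge g_m^2$, $u\ge V$, and

$$
\|u\|_1\le V+2D+\|\sigma\|_1/\delta\le2V.
$$

Apply Lemma 5.1 on the state space of $Z_t$. By (3), the likelihood ratio of each retained run is at most

$$
(1+1/n)^{n-2}\,2V\,\frac{g_m(y_0)}{\sqrt{u(y_0)u(y_{n-1})}}\le2e\sqrt V\le8\sqrt{D\left(1+\frac n{m+2}\right)}.
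$$

The dominating chain is stationary and reversible, so the definition of strong level applies to its image under $\xi$. Multiplying over the $s$ runs completes the proof. ∎

### 5.5 Proof of Proposition 3.1

The assumption $n\ge10r\ge20$ gives $h\ge2r$, $n/5\le h<n/4$ and $h+1\ge n/4$. The events $A_1,\dots,A_\ell$ involve only retained draws, because $\ell+3h\le n-1$. The events $A_1,\dots,A_{h+1}$ are disjoint: if $\tau<\tau'$, then $A_\tau$ requires $Y_{\tau'-1}=2$, whereas $A_{\tau'}$ requires $Y_{\tau'-1}=1$.

First consider the level. Let $Y_t$, $t\ge0$, be a function of a stationary reversible chain. Let $B$ be the event that $Y_{h+1}=2$, $Y_{3h+1}=r$, and all increments between these times are 0 or 1. With weights $b_{jk}=1+\operatorname{sign}(k-j)$, the product of the weights over this interval equals $2^{r-2}$ on $B$. Lemma 5.3 gives $\Pr(B)\le2^{2-r}$.

The events $A_1,\dots,A_{h+1}$ are equally likely and are all contained in $B$. Therefore

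$$
\Pr(A_\tau)\le\frac{2^{2-r}}{h+1}\le\frac{16}{2^rn}.
$$

The rejection event has probability at most $\alpha_0$, and the procedure has strong level $\alpha$.

Next consider $P^{(\theta)}$. Write $\eta=\theta/(1+\theta)$, and fix $\tau\le\ell$. The chain first leaves category 1 at time $m+\tau$ with probability

$$
\left(\frac m{m+1}\right)^{m+\tau-1}\frac1{m+1}\ge\frac{e^{-2}}{m+1},
$$

because $m+\tau-1\le2m$.

Suppose that $r\ge3$. The event $A_\tau$ then occurs if the chain holds at 2 for exactly $d$ steps, where $h\le d\le2h-r+2$, climbs directly to $r$, and holds there through $Y_{\tau+3h}$. There are $h-r+3\ge n/10$ choices of $d$. The upward steps have probability $\eta^{r-3}/n$. There are at most $3h$ holding steps, and their joint probability is at least $(1-2/n)^{3n/4}\ge0.9^{15}>1/5$. Since $50e^2<370$,

$$
\Pr(A_1\cup\dots\cup A_\ell)\ge\frac{\ell\,\eta^{r-3}}{370(m+1)}.\tag{7}
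$$

If $r=2$, the chain need only hold at 2 for $3h$ steps, and (7) holds with $\eta^{r-3}$ replaced by 1.

For (i), choose $\theta$ so large that the right side of (7) is at least $\ell/\{400(m+1)\}$. If $\alpha\le\alpha_0$, the power is at least

$$
\frac{\alpha}{\alpha_0}\left\{\frac{\ell}{400(m+1)}\right\}^s=\alpha\left\{\frac{2^rn}{6400(m+1)}\right\}^s .
$$

If $\alpha>\alpha_0$, the power is at least $2400^{-s}$, because $m\le n$ implies $\ell/(m+1)\ge1/6$.

For (ii), detailed balance shows that $\pi$ is proportional to $m+1$ at category 1, to $n$ at category 2, to $\theta^{j-3}(1+\theta)$ for $3\le j<r$, and to $n\theta^{r-3}$ at category $r$. The sum of these weights lies between $n\theta^{r-3}$ and $4n\theta^{r-3}$. Since $D=1/\pi_1$, the bounds on $D$ follow. Also,

$$
2\eta=\frac{\sqrt\theta}{\cosh(\tfrac12\log\theta)}\ge\sqrt\theta\,e^{-(\log\theta)^2/8}\ge\sqrt\theta\,e^{-1/(8r)}.
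$$

For $\alpha\le\alpha_0$, inequality (7) shows that the power is at least $\alpha$ times the $s$th power of

$$
\frac{(2\eta)^{r-3}\,n}{740(m+1)}\ge\frac{\theta^{(r-3)/2}\,n}{840(m+1)}\ge\frac1{1680}\sqrt{\frac{Dn}{m+1}}.\qquad∎
$$

### 5.6 Proof of Proposition 3.2

For weights $b$ as in Lemma 5.3, put $W_b=\prod_{j,k}b_{jk}^{f_{jk}}$. By that lemma and independence, $W_b$ has mean at most one for every function of a stationary reversible chain. Let $b^*_{jk}=2F_{jk}/(F_{jk}+F_{kj})$, with $b^*_{jk}=1$ if the denominator vanishes. Then $\mathrm E\log W_{b^*}=sJ$, which is the lower bound in (i).

For the upper bound, let $\mu_t$ be the law of $X_t$. Put $N=n-1$ and

$$
\bar\mu_k=\frac1N\sum_{t=k}^{k+N-1}\mu_t,\qquad w_{jk}=\frac{F_{jk}+F_{kj}}{2N},\qquad \nu_j=\sum_kw_{jk}.
$$

Then $F_{jk}=N\bar\mu_m(j)P_{jk}$ and $\nu\ge\bar\mu_m/2$. Consider the stationary reversible chain whose consecutive pairs have law $w$. It is a limit of such chains with all $w_{jk}>0$, so every e-value has mean at most one under $s$ copies of it.

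By Jensen's inequality, $s^{-1}\mathrm E\log W$ is at most the Kullback–Leibler divergence of one retained run from this chain. That divergence equals

$$
\mathrm{KL}(\mu_m\|\nu)+\sum_{j,k}F_{jk}\log\frac{P_{jk}\nu_j}{w_{jk}}
=\mathrm{KL}(\mu_m\|\nu)+J-N\,\mathrm{KL}(\bar\mu_m\|\nu),
$$

which is at most $J+\log2+\mathrm{KL}(\mu_m\|\bar\mu_m)$.

Let $M=\min(m+1,N)$ and $G_k=\sum_{t=k}^{M-1}\mu_t$, with $G_M=0$. For $k<M$, the data processing inequality for $P^{m-k}$ and the bound $\bar\mu_k\ge G_k/N$ give

$$
\mathrm{KL}(\mu_m\|\bar\mu_m)\le\mathrm{KL}(\mu_k\|\bar\mu_k)\le\sum_j\{G_k(j)-G_{k+1}(j)\}\log\frac N{G_k(j)} .
$$

Average over $k=0,\dots,M-1$. Since $\log(N/x)$ is decreasing in $x$,

$$
\mathrm{KL}(\mu_m\|\bar\mu_m)\le\frac1M\sum_j\int_0^{G_0(j)}\log\frac Nx\,dx
=\sum_j\frac{G_0(j)}M\log\frac{eN}{G_0(j)}\le\log\frac{erN}{M}.
$$

The last step holds because the probability vector $G_0/M$ has entropy at most $\log r$. This proves (i).

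For (ii), put $u_j=\bar\mu_m(j)/\pi_j$. Reversibility gives $b^*_{jk}=2u_j/(u_j+u_k)$ whenever $F_{jk}>0$. Apply Lemma 5.2 to $u+\varepsilon$ and let $\varepsilon\downarrow0$. The product of the weights $b^*$ along one run is then at most $2^{r-1}$ almost surely, so $J\le(r-1)\log2$.

The quantity $J/N$ is the divergence of $F/N$ from $w$, so $J=0$ only if $F$ is symmetric. In that case equating row and column sums gives $\mu_m=\mu_mP^N$. If $P$ is irreducible and aperiodic, this forces $\mu_m=\pi$.

For (iii), average $W_b$ over independent weights $b_{jk}$, $j<k$, each uniform on $[0,2]$. The beta integral shows that the average is $\overline W$. Markov's inequality then gives strong level $\alpha$. Because binomial probabilities are at most one,

$$
\overline W\ge\frac{W_{b^*}}{\prod_{j<k}(f_{jk}+f_{kj}+1)}\ge(sn)^{-r(r-1)/2}\,W_{b^*}.
$$

By the law of large numbers, $s^{-1}\log W_{b^*}\to J$ almost surely. If $J>0$, then $\overline W\to\infty$, and the power tends to one. ∎

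## References

Asmussen, S., P. W. Glynn, and H. Thorisson (1992). Stationarity detection in the initial transient problem. *ACM Transactions on Modeling and Computer Simulation 2*(2), 130–157.

Brown, A. (2026). Convergence of independence Metropolis-Hastings algorithms in high dimensions: Iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

Chikina, M., A. Frieze, and W. Pegden (2017). Assessing significance in a Markov chain without mixing. *Proceedings of the National Academy of Sciences 114*(11), 2860–2864.

Deonovic, B. E. and B. J. Smith (2017). Convergence diagnostics for MCMC draws of a categorical variable. arXiv:1706.04919.

Fan, J., B. Jiang, and Q. Sun (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. *Journal of Machine Learning Research 22*(139), 1–35.

Fill, J. A. (1991). Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Annals of Applied Probability 1*(1), 62–87.

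Huang, D. and X. Li (2024). Bernstein-type inequalities for Markov chains and Markov processes: A simple and robust proof. arXiv:2408.04930.

Matsui Smola, D. (2026). MCMC can see can't see. arXiv:2610.20020.

Norris, J., Y. Peres, and A. Zhai (2017). Surprise probabilities in Markov chains. *Combinatorics, Probability and Computing 26*(4), 603–627. Numbering as in arXiv:1408.0822.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal 13*(3), 289–291.

Ramdas, A. and R. Wang (2024). Hypothesis testing with e-values. arXiv:2410.23614.

Ryabko, D. (2019). Asymptotic nonparametric statistical analysis of stationary time series. arXiv:1904.00173.

Wolfer, G. and S. Watanabe (2021). Information geometry of reversible Markov chains. arXiv:2106.05669.
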